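# A Linear Error Bound for the Second-Order Cone Programming Relaxation of Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng asserted that the sensors uniquely positioned by the second-order cone programming (SOCP) relaxation of sensor network localization have an error of the order of the square root of the distance error. We prove that their error is at most linear in the distance error, and that this order is optimal. More generally, some solution of the relaxation is this close to the true positions of all the sensors. We assume only that every sensor is connected to an anchor. The constant depends on the true network. The bound holds at every noise level, allows errors in the anchors, and is unaffected by overestimated distances.

We also show that the inequality from which the square root was derived is false. On a network of $m\ge2$ sensors, all uniquely positioned by exact data, distance errors of size $\epsilon$ can move the analytic center solution by at least a constant times $\epsilon^{2^{1-m}}$. We then give a different interior solution, obtained from at most $m$ further SOCPs, that has error $O(\epsilon)$ at every sensor uniquely positioned by exact data.

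**Key words.** Sensor network localization, second-order cone program, error bound, Hoffman's lemma, convex quadratic inequalities, tight Lipschitz extension.

## 1 Introduction

We consider sensor network localization with inexact data, in the following form.

> Distinct points $p_1,\dots,p_n$ lie in $\Re^d$. The first $m\geq 1$ are sensors and the others are anchors. We are given an estimate $a_i$ of each anchor $p_i$, and an estimate $d_e>0$ of $\|p_i-p_j\|$ for each edge $e=(i,j)$ in a set $\mathcal A$. Every edge has a sensor among its endpoints. The task is to recover the sensors.

Call $x=(x_1,\dots,x_n)\in(\Re^d)^n$ a *configuration*. Orient each edge $e=(i,j)$ arbitrarily and write $x_e=x_i-x_j$. A standard formulation is

$$\min_x\ \sum_{e\in\mathcal A}\big|\,\|x_e\|^2-d_e^2\,\big|\quad\text{s.t.}\quad x_i=a_i\ \ \forall i>m. \tag{1}$$

This problem is nonconvex. Biswas and Ye [4] relaxed it to a semidefinite program (SDP). Tseng [17], following Doherty et al. [5], studied the smaller SOCP relaxation

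$$\min_{x,y}\ \sum_{e\in\mathcal A}|y_e-d_e^2|\quad\text{s.t.}\quad y_e\ge\|x_e\|^2\ \ \forall e\in\mathcal A,\qquad x_i=a_i\ \ \forall i>m. \tag{2}$$

For fixed $x$ the best choice of $y$ is

$$y_e(x)\stackrel{\rm def}{=}\max\{\|x_e\|^2,d_e^2\},$$

so we regard the solution set $\mathcal X$ of (2) as a set of configurations. The following assumption is in force throughout. It makes $\mathcal X$ nonempty and compact.

**Assumption 1** *Every sensor is joined to an anchor by a path in $\mathcal A$.*

A sensor $i$ is *uniquely positioned* if $x_i$ is the same for all $x\in\mathcal X$. Such sensors can be recognized from a single interior solution [17], and the question is how accurate they are. Write $d_e^2=\|p_e\|^2+\delta_e$ and put

$$\alpha\stackrel{\rm def}{=}\max_{i>m}\|a_i-p_i\|,\qquad 
\epsilon\stackrel{\rm def}{=}\max\Big\{\alpha,\ \max_{e}|\delta_e|\Big\},\qquad 
\epsilon_-\stackrel{\rm def}{=}\max\Big\{\alpha,\ \max_{e}(-\delta_e)_+\Big\}.$$

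Thus $\epsilon_-\le\epsilon$, and $\epsilon_-$ ignores the distances that are overestimated. The main assertion of [17], made for $\alpha=0$ and small distance errors, is that uniquely positioned sensors have error $O(\sqrt\epsilon)$.

Other error bounds are known, but none that we are aware of improves on this for (2) on an arbitrary network. For convex quadratic inequalities, Luo and Luo [9] gave a linear bound under Slater's condition. That condition fails for the exact distance inequalities whenever they position some sensor uniquely. Without it, the bounds of Wang and Pang [18] and Sturm [16] have an exponent that can be exponentially small in the size of the system.

For localization itself, stability has been proved for the nonconvex problem on generic globally rigid networks [1], for a sum of squares relaxation under regularity assumptions [10], and for an SDP on random geometric graphs [8]. Pong and Tseng [11] showed that the zero-trace test for the edge-based SDP relaxation is unreliable under arbitrarily small noise. For a version that is given bounds on the noise, they bounded the error of a sensor by a multiple of the square root of its individual trace. Inexact anchors were considered for SOCP in [15].

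Our main result, Proposition 4, replaces the square root by a linear bound. There is an explicit constant $K$, depending only on $p$ and $\mathcal A$, such that for all data

$$\|x_i-p_i\|\le K\epsilon_-\qquad\text{for every } x\in\mathcal X\text{ and every uniquely positioned sensor } i.$$

No rigidity, genericity or constraint qualification is needed. We prove more: some solution of (2) is within $K\epsilon_-$ of $p$ at *every* sensor. This gives an error bound also for sensors that are not uniquely positioned.

This result cannot be reached by refining the argument of [17]. That argument rests on [17, Proposition 6], a square-root bound for all sensors that are uniquely positioned by *exact* data, and we show in Section 2 that this proposition is false.[^1] Even the analytic center solution can violate its conclusion (Proposition 2). In Section 5 we construct another interior solution that has error $O(\epsilon)$ at all of these sensors (Proposition 5). In Section 6 we extend the main bound to other objective functions and, for small noise, to $\ell_s$ distances and side constraints. We also show there that it fails for the SDP relaxation.

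[^1]: Statement and equation numbers in [17] refer to the version dated July 28, 2006.

Throughout, $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{0,t\}$, and $x_{i,l}$, $x_{e,l}$ are the $l$th coordinates of $x_i$, $x_e$. For a nonempty closed set $S$ of configurations,

$$\operatorname{dist}(x,S)\stackrel{\rm def}{=}\min_{z\in S}\max_i\|x_i-z_i\|.$$

For a set $\mathcal U$ of sensors, $\mathcal A(\mathcal U)$ is the set of edges with an endpoint in $\mathcal U$.

## 2 An Illustrative Example

Let $\Xi$ be the solution set of (2) for exact data:

$$\Xi\stackrel{\rm def}{=}\{z:\ z_i=p_i\ \forall i>m,\quad \|z_e\|\le\|p_e\|\ \forall e\in\mathcal A\}.$$

Let $\bar{\mathcal B}$ be the set of edges whose inequality is an equality throughout $\Xi$, and let $\bar{\mathcal M}$ be the set of sensors whose position is invariant over $\Xi$. It is stated in [17, Proposition 6] that, for some constant $K$ and all $x$ with exact anchors,

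$$\max_{i\in\bar{\mathcal M}}\|x_i-p_i\|\le K\max_{e\in\bar{\mathcal B}}\big(\|x_e\|^2-\|p_e\|^2\big)_+^{1/2}. \tag{3}$$

Consider the following *staircase* in $\Re^2$. Let $v_k=(1,0)$ for odd $k$ and $v_k=(0,1)$ for even $k$. The sensors are $1,\dots,m$ and the anchors are labeled $0,1',\dots,m'$, with

$$p_0=0,\qquad p_k=p_{k-1}+v_k,\qquad p_{k'}=p_k+v_k,\qquad k=1,\dots,m.$$

The edges are $(k-1,k)$ and $(k,k')$ for $k=1,\dots,m$. All points are distinct and all edges have length 1. Since $\|p_{k-1}-p_{k'}\|=2$, induction on $k$ gives $\Xi=\{p\}$. Hence $\bar{\mathcal B}=\mathcal A$, and $\bar{\mathcal M}$ contains every sensor.

**Proposition 1** *In the staircase, let the anchors be exact and let $d_e^2=1+\epsilon$ for all $e$, where $0<\epsilon\le\frac12$. Then (2) has a solution $x$ with $\|x_e\|^2<1+\epsilon$ for all $e$ and*

$$\|x_m-p_m\|\ge\tfrac12(2\epsilon)^{2^{-m}}.$$

*In particular, (3) is false for $m\ge2$.*

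**Proof.** Put $t_{-1}=t_0=0$ and $t_k=\frac12(2\epsilon)^{2^{-k}}$ for $k\ge1$. The $t_k$ are nondecreasing and at most $\frac12$. Also $t_1^2=\epsilon/2$, and $t_k^2=t_{k-1}/2$ for $k\ge2$. Keep the anchors in place and let

$$x_k=p_k+\tfrac12t_{k-1}v_k+t_kv_{k+1},\qquad k=1,\dots,m.$$

Since $v_{k-1}=v_{k+1}$,

$$\begin{aligned}
x_{k'}-x_k&=(1-\tfrac12t_{k-1})v_k-t_kv_{k+1},\\
x_k-x_{k-1}&=(1-\tfrac12t_{k-1})v_k+(t_k-\tfrac12t_{k-2})v_{k+1}.
\end{aligned}$$

The second vector is no longer than the first. The first has squared length $1+\epsilon/2$ for $k=1$, while

$$\|x_{k'}-x_k\|^2=1-\tfrac12t_{k-1}+\tfrac14t_{k-1}^2\le1-\tfrac14t_{k-1}\qquad\text{for } k\ge2. \tag{4}$$

So $x$ has objective value 0 in (2), and $\|x_m-p_m\|\ge t_m$. The right-hand side of (3) is at most $K\sqrt\epsilon$, so (3) fails as $\epsilon\to0$ when $m\ge2$. ∎

The example also contradicts [17, Corollary 1]. The gap in the proof of (3) is at [17, (25)]. That estimate is derived with the first group of sensors at their true positions, and is then applied when they are displaced. In the staircase, a displacement $t$ of one sensor lets the next move by about $\sqrt t$. Such repeated square roots are familiar from the examples in [16, 18] and from the "amplifier gadgets" of [13].

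Notice that no sensor is uniquely positioned in the noisy problem of Proposition 1, and that $p$ itself is one of its solutions. The solution set is wide, but it has not moved away from $p$. We will see that it can never move away from $p$ by more than $O(\epsilon_-)$.

## 3 Properties of the SOCP Relaxation

We will use sets of the form

$$S=\{z:\ z_i=a_i\ \ \forall i\in\mathcal F,\qquad \|z_e\|^2\le y_e\ \ \forall e\in\mathcal E\}, \tag{5}$$

where $\mathcal F\subseteq\{1,\dots,n\}$ is a set of points with prescribed positions $a_i$ and $\emptyset\ne\mathcal E\subseteq\mathcal A$. When $\mathcal F$ is the set of anchors and $\mathcal E=\mathcal A$, we write $S(y)$. The next two lemmas are essentially [17, Proposition 3 and Lemma 2], which do not depend on (3). We include short proofs.

**Lemma 1** *Let the set (5) be nonempty, with all $y_e>0$. Let $\mathcal T$ be the set of $e\in\mathcal E$ such that $\|z_e\|^2=y_e$ for all $z\in S$.*

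**(a)** *Some $z\in S$ has $\|z_e\|^2<y_e$ for all $e\in\mathcal E\setminus\mathcal T$. For $e\in\mathcal T$, the vector $z_e$ is invariant over $S$.*

**(b)** *For $i\notin\mathcal F$, the following are equivalent: (i) $z_i$ is invariant over $S$; (ii) $i$ is an endpoint of an edge in $\mathcal T$; (iii) a path in $\mathcal T$ joins $i$ to $\mathcal F$.*

**Proof.** (a) For each $e\in\mathcal E\setminus\mathcal T$ choose a point of $S$ at which its inequality is strict, and average these points. If two points of $S$ had different vectors $z_e$ for some $e\in\mathcal T$, that inequality would be strict at their midpoint.

(b) Take $z$ as in (a). If (ii) fails, then $z_i$ can be perturbed within $S$, so (i) fails.

Suppose (ii) holds and (iii) fails. Multiply all points in the $\mathcal T$-component of $i$ by $1-t$, with $t>0$ small. The new configuration is in $S$, and it satisfies strictly the inequality of an edge in $\mathcal T$. This is a contradiction.

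Finally, (iii) implies (i) by the second statement of (a). ∎

**Lemma 2** *The vector $y(x)$ has the same value $y^*$ for all $x\in\mathcal X$, and $\mathcal X=S(y^*)$.*

**Proof.** The objective is $\sum_e(y_e(x)-d_e^2)$ and each $y_e(\cdot)$ is convex. Hence each $y_e(\cdot)$ is affine on the segment between two solutions $x,x'$. If $x_e=x_e'$, it is constant there. Otherwise it is strictly convex wherever it exceeds $d_e^2$, so it equals $d_e^2$ on the whole segment.

This gives the first claim and $\mathcal X\subseteq S(y^*)$. Conversely, $z\in S(y^*)$ implies $y(z)\le y^*$, so $z\in\mathcal X$. ∎

Let $\mathcal B$ be the set $\mathcal T$ of Lemma 1 for $S(y^*)$, and let $s_e(x)=y_e^*-\|x_e\|^2$. A solution $x$ is *interior* if $s_e(x)>0$ for all $e\notin\mathcal B$. By Lemma 1, the uniquely positioned sensors are those incident to an edge with zero slack at an interior solution. The *analytic center solution* $x^c$ maximizes $\sum_{e\notin\mathcal B}\log s_e$ over the interior solutions. It has the following standard property.

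**Lemma 3** *For every $z\in\mathcal X$,*

$$\sum_{e\notin\mathcal B}\frac{s_e(z)+\|z_e-x^c_e\|^2}{s_e(x^c)}\le|\mathcal A|.$$

**Proof.** The numerator equals $s_e(x^c)-2(x^c_e)^T(z_e-x^c_e)$. So the sum equals $|\mathcal A\setminus\mathcal B|$ plus the derivative of $\sum_{e\notin\mathcal B}\log s_e$ at $x^c$ in the direction $z-x^c$. This derivative is nonpositive. ∎

It follows that the large errors of Section 2 are not confined to artificially chosen solutions.

**Proposition 2** *For the data of Proposition 1 with $m\ge2$,*

$$\|x^c_m-p_m\|\ge\frac{(2\epsilon)^{2^{1-m}}}{32m}-\frac\epsilon2 .$$

**Proof.** Here $y^*_e=1+\epsilon$, $\mathcal B=\emptyset$ and $|\mathcal A|=2m$. Let $e=(m,m')$ and $\rho=\|x^c_e\|$. Lemma 3, applied to the solution of Proposition 1, and (4) give

$$1+\epsilon-\rho^2\ge \frac{t_{m-1}}{8m}.$$

Now use $1-\rho^2\le2(1-\rho)\le2\|x_m^c-p_m\|$. ∎

With three sensors, the error of the analytic center is thus already at least of order $\epsilon^{1/4}$.

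## 4 Error Analysis for the SOCP Relaxation

We need Hoffman's lemma [7] with an explicit constant. For a nonzero matrix $M$ with $N$ columns, let

$$H(M)\stackrel{\rm def}{=}\max_J\frac{\sqrt N}{\sigma_{\min}(M_J)}.$$

Here $M_J$ ranges over the submatrices formed by nonempty sets of linearly independent rows, and $\sigma_{\min}(M_J)$ is the least of the $|J|$ singular values.

**Lemma 4** *Suppose that $Mw\le b$ has a solution and that every entry of $b$ is at least $-\beta$, where $\beta\ge0$. Then it has a solution with $\|w\|\le H(M)\beta$.*

**Proof.** Let $w$ be the solution of least norm, and suppose $w\ne0$. By the optimality conditions and Carathéodory's theorem, $w=-M_J^T\lambda$ and $M_Jw=b_J$ for some $\lambda\ge0$ and some linearly independent rows $J$. Since $|J|\le N$,

$$\|w\|^2=-\lambda^Tb_J\le\beta\sqrt N\,\|\lambda\|\le\beta H(M)\|w\|.\qquad∎$$

Linearizing the inequalities in (5) and applying Lemma 4 would leave a quadratic remainder. Without Slater's condition there is no slack to absorb it. We get around this by making the new point *conform* to a known point of $S$, so that its remainder on each edge is no larger than that of the known point. Conformal vectors are a classical tool of monotropic programming [12] and of proximity results for separable convex optimization [6].

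Let $p$ be any configuration, possibly with coincident points. Given $\mathcal F$ and $\mathcal E$, let $M$ be the matrix whose rows are the following linear forms in $w\in\Re^{nd}$:

$$\pm w_{i,l}\ \ (i\in\mathcal F),\qquad \pm w_{e,l}\ \ (e\in\mathcal E),\qquad 2p_e^Tw_e\ \ (e\in\mathcal E),\qquad l=1,\dots,d.$$

Define

$$H=H(M),\qquad \Delta=\max_{i,j}\|p_i-p_j\|,\qquad K=\max\{2H,\ 1+8H^2\Delta\}. \tag{6}$$

These constants depend only on $p$, $\mathcal F$ and $\mathcal E$.

**Proposition 3** *Suppose that the set $S$ in (5) is nonempty and that, for some $\theta\ge0$,*

$$\|a_i-p_i\|\le\theta\ \ \forall i\in\mathcal F,\qquad y_e\ge\|p_e\|^2-\theta\ \ \forall e\in\mathcal E.$$

*Then $\operatorname{dist}(p,S)\le K\theta$. If $\theta\le1/(8H^2)$, then $\operatorname{dist}(p,S)\le2H\theta$.*

**Proof.** Fix any $x\in S$. Suppose first that $\theta\le1/(8H^2)$. Put $u=x-p$ and $r=2H\theta$, so that $2r^2\le\theta$. Consider the following linear system in $w$:

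$$w_i=u_i\qquad\forall i\in\mathcal F, \tag{7}$$

$$\min\{0,u_{e,l}\}\le w_{e,l}\le\max\{0,u_{e,l}\}\qquad\forall e\in\mathcal E,\ l=1,\dots,d, \tag{8}$$

$$2p_e^Tw_e\le y_e-\|p_e\|^2-\min\{\|u_e\|^2,\,2r^2\}\qquad\forall e\in\mathcal E. \tag{9}$$

It has the form $Mw\le b$. It is satisfied by $w=u$, because $\|p_e+u_e\|^2\le y_e$.

The entries of $b$ are at least $-\theta$ in (7), at least $0$ in (8), and at least $-\theta-2r^2\ge-2\theta$ in (9). By Lemma 4, the system has a solution $w$ with $\|w\|\le2H\theta=r$ in the Euclidean norm of $\Re^{nd}$.

For $e=(i,j)\in\mathcal E$ we then have $\|w_e\|^2\le2\|w_i\|^2+2\|w_j\|^2\le2r^2$. By (8) we also have $\|w_e\|^2\le\|u_e\|^2$. Therefore (9) yields

$$\|p_e+w_e\|^2=\|p_e\|^2+2p_e^Tw_e+\|w_e\|^2\le y_e .$$

Together with (7), this shows that $p+w\in S$. Hence $\operatorname{dist}(p,S)\le2H\theta$.

Now suppose that $\theta>1/(8H^2)$. Project each $x_i$ onto the convex hull of $\{p_1,\dots,p_n\}\cup\{a_j:j\in\mathcal F\}$. The projection fixes each $a_j$ and lengthens no edge, so the resulting configuration is in $S$. Each point of the hull is within $\Delta+\theta$ of each $p_i$, and $\Delta+\theta\le(1+8H^2\Delta)\theta$. ∎

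We can now prove the main result. For a sensor $i$, let $\pi_i$ be the length of a shortest path from $i$ to an anchor when each edge $e$ is given the length $s_e(x^c)$. This number is computable from $x^c$. By Lemma 1, it vanishes exactly when $i$ is uniquely positioned.

**Proposition 4** *Under Assumption 1, let $H$ and $K$ be given by (6) for the true configuration $p$, with $\mathcal F$ the set of anchors and $\mathcal E=\mathcal A$. The following hold for all data $(a,d)$.*

**(a)** $\operatorname{dist}(p,\mathcal X)\le K\epsilon_-$.

**(b)** *For every solution $x$ of (2) and every uniquely positioned sensor $i$,*

$$\|x_i-p_i\|\le K\epsilon_- .$$

**(c)** *For every sensor $i$,*

$$\|x_i^c-p_i\|\le\sqrt{|\mathcal A|\,\pi_i}+K\epsilon_- .$$

*If $\epsilon_-\le1/(8H^2)$, then $K$ may be replaced by $2H$ in all three bounds.*

**Proof.** By Lemma 2, $\mathcal X=S(y^*)$ is nonempty and $y_e^*\ge d_e^2\ge\|p_e\|^2-\epsilon_-$. Proposition 3 with $\theta=\epsilon_-$ gives (a), with the stated constants.

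Let $z\in\mathcal X$ attain the distance in (a). If $i$ is uniquely positioned, then $x_i=z_i$, which gives (b).

For (c), let $P$ be a path attaining $\pi_i$. By Lemma 1(a), $z_e=x_e^c$ for $e\in\mathcal B$. The Cauchy–Schwarz inequality and Lemma 3 give

$$\|z_i-x^c_i\|\le\sum_{e\in P\setminus\mathcal B}\|z_e-x^c_e\|\le\Big(\sum_{e\in P}s_e(x^c)\Big)^{1/2}\Big(\sum_{e\notin\mathcal B}\frac{\|z_e-x^c_e\|^2}{s_e(x^c)}\Big)^{1/2}\le\sqrt{\pi_i|\mathcal A|}.$$

The triangle inequality completes the proof. ∎

The bounds hold however large the positive errors $\delta_e$ are. Overestimates may reduce the set of uniquely positioned sensors, but they cannot spoil the bound for those that remain. Part (c) shows that a test for small slacks, rather than zero slacks, still certifies accuracy. It resembles the trace bound of [11], but the relaxation need not be given any bound on the noise.

The exponent in Proposition 4 is optimal. Take the staircase with $m=1$ and the measurements $d_{(0,1)}=1+t$, $d_{(1,1')}=1-t$, where $0<t<1$. The unique solution is $x_1=p_1+tv_1$, with error $t\ge\epsilon/3\geq\epsilon_-/3$. These data are exact for a sensor at $p_1+tv_1$, so no other estimator can have a better order at both positions.

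The constant must depend on the network. Keep the same two anchors, let the true sensor be at $(1,h)$ with $h>0$, and let both measurements equal 1. The unique solution is $(1,0)$. Its error is $h$, while $\epsilon=\epsilon_-=h^2$, so any valid constant is at least $1/h$.

## 5 A Tight Solution of the SOCP Relaxation

Noise can change the set of uniquely positioned sensors. In Section 2 it changed from all sensors to none. Can we nevertheless find a solution that has linear error at every sensor in $\bar{\mathcal M}$?

Proposition 4(a) says that such a solution exists, and Proposition 2 says that it need not be the analytic center. The following method finds one without knowing $\epsilon$ or $\bar{\mathcal M}$.

**0.** Solve (2). Let $\mathcal F_0$ consist of the anchors and the uniquely positioned sensors, and let $\hat x_i$, $i\in\mathcal F_0$, be their positions. Set $k=0$.

**1.** If $\mathcal F_k=\{1,\dots,n\}$, stop. Otherwise let $\mathcal U_k$ be its complement, let $\mathcal E_k=\mathcal A(\mathcal U_k)$, and solve the SOCP

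$$\lambda_k\stackrel{\rm def}{=}\min_z\Big\{\max_{e\in\mathcal E_k}\frac{\|z_e\|}{d_e}\ :\ z_i=\hat x_i\ \ \forall i\in\mathcal F_k\Big\}. \tag{10}$$

Denote its solution set by $S_k$.

**2.** Let $\mathcal F_{k+1}$ be the set of $i$ for which $z_i$ is invariant over $S_k$, and let $\hat x_i$ be that position. Increase $k$ by 1 and return to Step 1.

We call $\hat x$ the *tight solution*. Steps 1 and 2 follow the "steepest part first" construction of the tight Lipschitz extension of Sheffield and Smart [13], here with edge weights $1/d_e$; see also [2]. Our contribution is the error bound. The set $S_k$ has the form (5) with $y_e=\lambda_k^2d_e^2$. When $\lambda_k>0$, Lemma 1 shows that $\mathcal F_{k+1}$ can be read from one interior solution of (10).

**Lemma 5** *The method solves (10) at most $m$ times. For each such $k$, we have $\hat x\in S_k$ and $\lambda_k<1$. Moreover, $\hat x$ is an interior solution of (2).*

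**Proof.** By Assumption 1, each point of $\mathcal U_k$ is joined to $\mathcal F_k$ by a path in $\mathcal E_k$. So the minimum in (10) is attained, and if $\lambda_k=0$ then every point is invariant over $S_k$.

If $\lambda_k>0$, then the set $\mathcal T$ of Lemma 1 is nonempty, since otherwise Lemma 1(a) would contradict the minimality of $\lambda_k$. An edge of $\mathcal T$ has an endpoint in $\mathcal U_k$, and this endpoint is invariant by Lemma 1(b). Thus each iteration fixes at least one more sensor.

Any $z\in S_k$ is feasible at the next iteration, so $\lambda_{k+1}\le\lambda_k$. Any $z'\in S_{k+1}$ agrees with $z$ on $\mathcal F_{k+1}$, and hence on the edges of $\mathcal E_k\setminus\mathcal E_{k+1}$. Therefore $S_{k+1}\subseteq S_k$. The last of these sets is $\{\hat x\}$, so $\hat x\in S_k$ for all $k$.

Let $x$ be an interior solution of (2). If $\mathcal F_0$ contains all points, then $\hat x=x$. Otherwise, no edge of $\mathcal E_0$ is in $\mathcal B$, by Lemma 1(b). So for $e\in\mathcal E_0$ we have $\|x_e\|^2<y_e^*=y_e(x)$, which forces $y_e^*=d_e^2$. It follows that $\lambda_0<1$, and that $\|\hat x_e\|^2<y^*_e$ on $\mathcal E_0$. On all other edges $\hat x_e=x_e$. Hence $\hat x$ is an interior solution. ∎

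Write $\bar d_e=\|p_e\|$, and let $\bar x$ be the tight solution for exact data. Both $\bar x$ and $p$ lie in $\Xi$, so $\bar x_i=p_i$ for all $i\in\bar{\mathcal M}$.

**Lemma 6** *Let $\mathcal U$ be a nonempty set of sensors, and let $z$ agree with $\bar x$ outside $\mathcal U$. Then*

$$\max_{e\in\mathcal A(\mathcal U)}\frac{\|z_e\|}{\bar d_e}\ \ge\ \bar\lambda(\mathcal U)\stackrel{\rm def}{=}\max_{e\in\mathcal A(\mathcal U)}\frac{\|\bar x_e\|}{\bar d_e}.$$

**Proof.** In this proof $\mathcal F_k$, $\mathcal E_k$, $\lambda_k$, $S_k$ refer to exact data. Let $\mathcal F_{-1}$ be the set of anchors, and put $\mathcal E_{-1}=\mathcal A$, $\lambda_{-1}=1$, $S_{-1}=\Xi$. For every $k\ge-1$ that occurs,

$$S_k=\{z':\ z'_i=\bar x_i\ \forall i\in\mathcal F_k,\quad\|z'_e\|\le\lambda_k\bar d_e\ \forall e\in\mathcal E_k\}.$$

This set contains $\bar x$, and the points of $\mathcal F_{k+1}$ are invariant over it.

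Choose $k$ such that $\mathcal U$ misses $\mathcal F_k$ but contains some $i\in\mathcal F_{k+1}$. Then $\mathcal A(\mathcal U)\subseteq\mathcal E_k$, so $\bar\lambda(\mathcal U)\le\lambda_k$. If the claim were false, $z$ would lie in $S_k$ and satisfy strictly every inequality involving $i$. We could then perturb $z_i$ within $S_k$, contradicting $i\in\mathcal F_{k+1}$. ∎

**Proposition 5** *Under Assumption 1, there is a constant $C$, depending only on $p$ and $\mathcal A$, such that for all data $(a,d)$,*

$$\max_i\|\hat x_i-\bar x_i\|\le C\epsilon .$$

*In particular, $\|\hat x_i-p_i\|\le C\epsilon$ for every $i\in\bar{\mathcal M}$.*

**Proof.** We apply Proposition 3 with $\bar x$ in the role of $p$. Let $\bar K$ be the largest of the resulting constants (6) over the finitely many choices of $\mathcal F$ and $\mathcal E$. Put

$$\mu=\min_e\bar d_e>0,\qquad D=\max_e\bar d_e,\qquad\gamma=\epsilon/\mu^2.$$

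Then

$$|d_e-\bar d_e|=\frac{|\delta_e|}{d_e+\bar d_e}\le\gamma\bar d_e\qquad\forall e\in\mathcal A. \tag{11}$$

Run the method on the noisy data, and let $\eta_k=\max_{i\in\mathcal F_k}\|\hat x_i-\bar x_i\|$.

We first bound $\eta_0$. We have $y_e^*\ge\bar d_e^{\,2}-\epsilon\ge\|\bar x_e\|^2-\epsilon$ for all edges, and $\|a_i-\bar x_i\|\le\epsilon$ for all anchors. So Proposition 3 gives $\operatorname{dist}(\bar x,\mathcal X)\le\bar K\epsilon$. The points of $\mathcal F_0$ are invariant over $\mathcal X$, and hence $\eta_0\le\bar K\epsilon$.

Now consider iteration $k$, and write $\bar\lambda=\bar\lambda(\mathcal U_k)$. Apply Lemma 6 to the configuration that equals $\hat x$ on $\mathcal U_k$ and $\bar x$ on $\mathcal F_k$. An edge of $\mathcal E_k$ has at most one endpoint in $\mathcal F_k$. So we obtain an edge $e\in\mathcal E_k$ with

$$\|\hat x_e\|\ge\bar\lambda\bar d_e-\eta_k.$$

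By Lemma 5 and (11), $\|\hat x_e\|\le\lambda_kd_e\le(\lambda_k+\gamma)\bar d_e$. Therefore

$$\lambda_k\ge\bar\lambda-\gamma-\eta_k/\mu .$$

Put $\xi=D(2\gamma+\eta_k/\mu)$. Using $\lambda_k<1$ and (11) again, every $f\in\mathcal E_k$ satisfies

$$\lambda_kd_f\ge(\lambda_k-\gamma)\bar d_f\ge\bar\lambda\bar d_f-\xi\ge\|\bar x_f\|-\xi .$$

Since $t^2\ge s^2-2s(s-t)$ for all real $s,t$, and $\|\bar x_f\|\le D$, this implies

$$\lambda_k^2d_f^2\ge\|\bar x_f\|^2-2D\xi\qquad\forall f\in\mathcal E_k.$$

Thus Proposition 3 applies to $S_k$ with $\theta=\max\{\eta_k,2D\xi\}$. The points of $\mathcal F_{k+1}$ are invariant over $S_k$, so

$$\eta_{k+1}\le\operatorname{dist}(\bar x,S_k)\le\bar K\max\{\eta_k,2D\xi\}\le c\,(\eta_k+\epsilon),$$

where $c$ depends only on $\bar K$, $D$ and $\mu$. There are at most $m$ iterations, and the result follows. ∎

The constant is attached to the fixed network $p$. The tight extension is not Lipschitz uniformly in its data, even for a single free point [2, Section 5.1].

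Proposition 5 also identifies the active set $\bar{\mathcal B}$ from noisy data when a small bound on the noise is known. The identification of $\bar{\mathcal B}$ is raised in [17, Section 7].

**Corollary 1** *There is an $\epsilon_0>0$, depending only on $p$ and $\mathcal A$, such that $\epsilon\le\bar\epsilon\le\epsilon_0$ implies*

$$\bar{\mathcal B}=\{e\in\mathcal A:\ d_e-\|\hat x_e\|\le\sqrt{\bar\epsilon}\,\}.$$

**Proof.** By Lemma 5, $\bar d_e-\|\bar x_e\|$ is zero for $e\in\bar{\mathcal B}$ and positive otherwise. By Proposition 5 and (11), it differs from $d_e-\|\hat x_e\|$ by $O(\bar\epsilon)$. ∎

## 6 Variants of the Basic Problem

Tseng [17, Section 12] asked whether his results extend to other objective functions, to other norms, and to additional constraints.

Consider first any objective $\Psi(y(x))$, where $\Psi$ is nondecreasing in each argument. This covers the relaxations of the minimax and unsquared formulations [17, (31), (32)] and the least squares relaxation of [14]. If $x$ is a minimizer, then so is every point of $S(y(x))$. By Proposition 3, parts (a) and (b) of Proposition 4 therefore hold with the same constants whenever a minimizer exists.

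For other norms and constraints we use a general form of Proposition 3. For convex quadratic systems, lower semicontinuity of the solution set over the feasible right-hand sides is classical [3]. The next result gives it a linear rate, with no constraint qualification.

**Proposition 6** *Let $\bar z\in\Re^N$, and let $f_j(z)=\sum_{l}\phi_{jl}(c_{jl}^Tz)$ be finitely many finite sums, where $c_{jl}\in\Re^N$ and each $\phi_{jl}:\Re\to\Re$ is convex. There are $K',\theta_0>0$ with the following property. If $0\le\theta\le\theta_0$, if $b_j\ge f_j(\bar z)-\theta$ for all $j$, and if the system $f_j(z)\le b_j$ $\forall j$ has a solution, then it has a solution with $\|z-\bar z\|\le K'\theta$.*

**Proof.** We may assume that $\bar z=0$, that every $\phi_{jl}(0)=0$, and that some $c_{jl}\ne0$. Let $\phi'_{jl}(0;t)$ denote the directional derivative, and put

$$\omega(r)=\sum_{j,l}\ \max_{|t|\le r\|c_{jl}\|}\big(\phi_{jl}(t)-\phi'_{jl}(0;t)\big).$$

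Then $\omega(r)=o(r)$ as $r\downarrow0$.

Let $u$ be a solution. Let $g_{jl}$ be the right derivative of $\phi_{jl}$ at 0 if $c_{jl}^Tu\ge0$, and the left derivative otherwise. Put

$$g_j=\sum_lg_{jl}c_{jl},\qquad h_j(w)=f_j(w)-g_j^Tw.$$

Call $w$ *conformal* if each $c_{jl}^Tw$ lies between $0$ and $c_{jl}^Tu$. Each function $\phi_{jl}(t)-g_{jl}t$ is convex, nonnegative and zero at 0. Between $0$ and $c_{jl}^Tu$ it equals $\phi_{jl}(t)-\phi_{jl}'(0;t)$. Hence

$$h_j(w)\le\min\{h_j(u),\omega(r)\}\qquad\text{whenever } w\text{ is conformal and }\|w\|\le r. \tag{12}$$

Consider the linear system

$$w\text{ is conformal},\qquad g_j^Tw\le b_j-\min\{h_j(u),\omega(r)\}\quad\forall j.$$

It is satisfied by $u$, and its right-hand sides are at least $-\theta-\omega(r)$. As $u$ varies, only finitely many coefficient matrices $M$ occur. Let $H$ be the largest $H(M)$, and take $r=2H\theta$.

Choose $\theta_0$ so that $\omega(2H\theta)\le\theta$ for all $0\le\theta\le\theta_0$. Lemma 4 then gives a solution $w$ with $\|w\|\le r$. By (12), $f_j(w)=g_j^Tw+h_j(w)\le b_j$ for all $j$. So we may take $K'=2H$. ∎

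**Corollary 2** *Let distances be measured in the $\ell_s$ norm, $1\le s\le\infty$, and let $\Psi$ be nondecreasing in each argument. Consider minimizing*

$$\Psi\big((\max\{\|x_e\|_s,d_e\})_{e\in\mathcal A}\big)$$

*subject to $x_i=a_i$ for $i>m$ and to finitely many fixed linear or convex quadratic inequalities that $p$ satisfies. Let $\theta=\max\{\alpha,\max_e(\|p_e\|_s-d_e)_+\}$.*

*There are $K'',\theta_1>0$, independent of $a$, $(d_e)$ and $\Psi$, such that if $\theta\le\theta_1$ and a minimizer exists, then some minimizer is within $K''\theta$ of $p$. In particular, every uniquely positioned sensor has error at most $K''\theta$.*

**Proof.** Let $x$ be a minimizer and put $\rho_e=\max\{\|x_e\|_s,d_e\}$. Every feasible $z$ with $\|z_e\|_s\le\rho_e$ for all $e$ is also a minimizer.

For $s<\infty$, write this inequality as $\sum_l|z_{e,l}|^s\le\rho_e^s$. By convexity, $\rho_e^s\ge\|p_e\|_s^s-s\|p_e\|_s^{s-1}\theta$. For $s=\infty$, write it as $|z_{e,l}|\le\rho_e$ for all $l$. Write each anchor equation as linear inequalities, and each convex quadratic as an affine function plus squares of linear forms.

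The resulting system is solved by $x$ and is violated at $p$ by $O(\theta)$. Now apply Proposition 6 with $\bar z=p$. ∎

The linear bound does not carry over to the SDP relaxation of [4]. That relaxation is equivalent to solving (1) in $\Re^d\times\Re^m$, with the anchors in $\Re^d\times\{0\}$, and reporting the first $d$ coordinates. Pong and Tseng [11] gave an example in which the zero-trace test fails under noise. In the following example the linear bound fails although the SDP solution is unique for both exact and noisy data.

Take anchors at $(\pm1,0)$ and $(0,1)$. Join the sensor $p_1=(0,0)$ to all three. Join the sensor $p_2=(\frac12,0)$ to $(\pm1,0)$ and to sensor 1. With exact data, sensor 1 is fixed by three noncollinear anchors and sensor 2 is forced onto the segment between two anchors, in any dimension. So $p$ is the unique SDP solution.

Now let the measurements be the edge lengths of $x_1=(0,t^2)$, $x_2=(\frac12,t)$, where $0<t<1$. Then $\epsilon\le2t^2$, and the optimal value is 0. Sensor 1, and after it sensor 2, has three noncollinear neighbors that are already fixed in the plane. Differences of squared distances determine its planar coordinates, and any one distance then forces its other coordinates to vanish. Thus $x$ is the unique SDP solution, and its error is $t\ge\sqrt{\epsilon/2}$.

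## 7 Future Directions

The constant $H$ in (6) is a maximum over many submatrices, and the constant $C$ of Proposition 5 is compounded over the iterations. We have not estimated how either grows with $n$. How large are the best constants for random networks? Can the accuracy of the tight solution be attained by one smooth convex minimization that can be distributed over the sensors? Does Proposition 6 remain true for all systems of convex polynomial inequalities?
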